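# What Is the Backward Series Worth? A Midpoint Law for Forward Backward Granger Causality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Forward backward Lasso Granger causality fits a vector autoregression to a time series and to its reversal, and averages the fits. We ask how much the second fit is worth, and give an asymptotically exact answer for weakly coupled Gaussian networks. For long series, the ROC curve of the average lies midway between those of the forward fit and of an explicit forward-only score. At lag one, this score is the lagged covariance, and averaging helps precisely when the forward fit is less accurate than the estimate zero. The AUC of the lasso nevertheless improves at every positive penalty, because averaging breaks ties. For short series with rare links, the two fits are independent randomizations of the same lagged covariance.

**Categories and Subject Descriptors**

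G.3 [**Probability and Statistics**]: Time Series Analysis

**Keywords**

Granger Causality; Time Reversal; Lasso; Deficiency

## 1. INTRODUCTION

Networks of temporal dependence are commonly estimated by regressing each series on the past of all series, with a lasso penalty. Cheng, Bahadori and Liu [5] proposed to repeat this regression on the reversed recording, transpose the result, and average. They showed that reversal approximately transposes a weakly coupled vector autoregression (VAR), and they reported gains in the area under the ROC curve (AUC). They attributed the gains to the variance reduction obtained by averaging imperfectly correlated estimates.

A reversed recording, however, contains the same numbers as the original. *How many observations is it worth, and can that number be negative?* When the dimension N is small relative to the length T, the two fits agree to first order in the regime where weak links are just detectable. The answer therefore requires their joint behavior at the next order.

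Our main result is a midpoint law. For a link at lag one, at a fixed false positive rate,

$$
\mathrm{ROC}_{\text{average}}=\tfrac12\left(\mathrm{ROC}_{\text{forward}}+\mathrm{ROC}_{\text{lagged covariance}}\right)+o(N/T),
$$

while the curves differ at order N/T by explicit amounts. To this order, the average never beats both competitors. We prove a version for every VAR order, every lag and every weighting of the two fits.

For a VAR(1), the backward series is worth N(r−v)/2 time points. Here r and v are the normalized mean squared errors of the forward fit and of the estimate zero. At the penalty that minimizes r, this number is negative. Even then the AUC increases, at the larger order √(N/T), through ties alone.

Section 2 gives the model and earlier work. Section 3 proves these results, finds the joint limit of the two fits when N is proportional to T, and shows that correlated noise can make the backward fit efficient. Section 4 relates the formulas to the experiments of [5], and Section 5 concludes.

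## 2. PRELIMINARIES AND RELATED WORK

**Notation.** Fix the order P. Let $\xi^{(t)}$, $t\in\mathbb Z$, be independent $\mathcal N(0,I_N)$ vectors. We observe $y^{(t)}=\xi^{(t)}$ for $1-P\le t\le0$ and

$$
y^{(t)}=\sum_{l=1}^P A_ly^{(t-l)}+\xi^{(t)},\qquad A_l=\Theta_l/\sqrt T,\qquad 1\le t\le T. \tag{1}
$$

The entries of the $\Theta_l$ are independent of the noise and are independent copies of $\theta\sim(1-p)\delta_0+p\nu$. The law ν is symmetric, has no atom at zero, and is supported in $[-h_0,h_0]$, with $h_0\ge1$.

Fix a triplet $(i,j,\ell)$ with $i\ne j$. Write $\mathbb P_h$ for the law given $\Theta_\ell(i,j)=h$, and $\mathbb P_\nu=\int\mathbb P_h\,d\nu(h)$. A score U reports a link when |U| exceeds a threshold, with randomization at equality. Its power under $\mathbb P_\nu$, at level α under $\mathbb P_0$, is $\mathrm{ROC}_U(\alpha)$. The area under this curve is $\mathrm{AUC}_U$.

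The variables $g,g_1,g_2$ are independent standard normals, with density φ and distribution function Φ. Unmarked norms are Euclidean or operator norms. Soft thresholding is $\eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$.

**Related Work.** The backward representation of a VAR is classical [1]. Haufe et al. [6] use reversal to reject spurious links. Winkler et al. [14] justify that use for two variables with one-way flow, and Kořenek and Hlinka [9] study when the population network reverses. The theory in these works concerns population quantities. Forward backward covariance averaging has been analyzed in array processing [8], where it exploits an exact symmetry that (1) lacks.

For a single regression with independent Gaussian design, Bayati and Montanari [2] determine the limit of the lasso. Wang, Weng and Maleki [13] show that the selection performance of thresholded estimates is governed by their mean squared error, and compare them with marginal screening. Our formulas for the forward fit and the lagged covariance are time series counterparts of theirs. What is new is the joint behavior of the two directions. We know of no earlier determination of it.

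Measuring a loss in observations is due to Hodges and Lehmann [7]. Expressing a second-order power loss through the variance of a difference of statistics belongs to the theory of Bickel, Chibisov and van Zwet [3]. We prove the version needed for nonsmooth estimates in growing dimension.

## 3. MODEL ANALYSIS

We first write both fits as corrections of a lagged covariance. We then treat long and short series in turn.

### 3.1 Forward Backward Scores

Let $Y_a$ and $X_a$ be the $N\times T$ matrices with columns $y^{(t-a)}$ and $\xi^{(t-a)}$, $1\le t\le T$. Fix $\lambda\ge0$ and write $\eta=\eta_\lambda$. The forward fit $(F_l)$ and the transposed backward fit $(B_l)$ minimize, respectively,

$$
\tfrac12\Big\|Y_0-T^{-1/2}\sum_lF_lY_l\Big\|_F^2+\lambda\sum_l\|F_l\|_1,
$$

$$
\tfrac12\Big\|Y_P-T^{-1/2}\sum_lB_l^\top Y_{P-l}\Big\|_F^2+\lambda\sum_l\|B_l\|_1 .
$$

Put

$$
E_{ab}=Y_aY_b^\top/T-\delta_{ab}I,\qquad Z_l=\sqrt T E_{0l},\qquad Z'_l=\sqrt T E_{P-l,P}.
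$$

The symbols $F,B,Z,Z'$ without subscripts denote the $(i,j)$ entries at lag ℓ. The score of [5] is $M=(F+B)/2$. The optimality conditions give $F=\eta(U_F)$ and $B=\eta(U_B)$, where

$$
U_F=Z-\sum_{l}(F_lE_{l\ell})_{ij},\qquad U_B=Z'-\sum_l(E_{P-\ell,P-l}B_l)_{ij}. \tag{2}
$$

Our benchmark is the score that knows all the other coefficients:

$$
S=Z-\sum_{(l,k)\ne(\ell,j)}\Theta_l(i,k)E_{l\ell}(k,j).
$$

For the data together with those coefficients, the likelihood ratio is exactly

$$
d\mathbb P_h/d\mathbb P_0=\exp\{hS-h^2(1+E_{\ell\ell}(j,j))/2\}. \tag{3}
$$

Write $L=d\mathbb P_\nu/d\mathbb P_0$ and $\Lambda(s)=\int e^{hs-h^2/2}d\nu(h)$. The function Λ is even and strictly increasing in |s|.

Each row of the forward fit, and each column of the backward fit, minimizes a function $\frac12f^\top Gf-z^\top f+\lambda\|f\|_1$. For two such problems with $G,\tilde G\succeq\gamma I$, monotonicity of the subdifferential gives

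$$
\|f\|\le\|z\|/\gamma,\qquad \|f-\tilde f\|\le\big(\|z-\tilde z\|+\|G-\tilde G\|\,\|f\|\big)/\gamma. \tag{4}
$$

### 3.2 Analysis of Long Time Series

**Assumption 3.1.** *The probability $p\in(0,1)$ is fixed, $N/\log T\to\infty$, and $\varepsilon:=\sqrt{N/T}\to0$.*

With $x=\theta+g$, define

$$
v=\mathbb E\theta^2,\qquad r=\mathbb E(\theta-\eta(x))^2,\qquad \beta=\frac{\mathbb E[x\eta(x)]}{1+v},\qquad \tilde\eta(x)=\eta(x)-\beta x.
$$

Our comparator is the forward-only score

$$
C=Z-\beta\sum_{a=1}^{\ell-1}(Z_aE_{a\ell})_{ij}.
$$

It adjusts the lagged covariance for two-step paths, and equals Z when ℓ=1. Put $n_1=1+(P-\ell)(1+v)$, $n_2=(\ell-1)(1+v)$, and

$$
V_F=(n_1+n_2)r,\qquad V_C=n_1v+n_2\mathbb E(\theta-\beta x)^2,\qquad d=n_1\mathbb E\eta(x)^2+n_2\mathbb E\tilde\eta(x)^2 .
$$

We study the four corrections through

$$
J=(J_0,J_F,J_B,J_C)=\varepsilon^{-1}(Z-S,\;Z-U_F,\;Z-U_B,\;Z-C).
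$$

Let $\Xi_{ab}=X_aX_b^\top/T-\delta_{ab}I$. For a large constant K, let $\mathcal G$ be the event on which:

- every $\Theta_l$, and every $\xi^{(t)}$ with $-2P\le t\le T+P$, has norm at most $K\sqrt N$;
- $\|\Xi_{ab}\|\le K\varepsilon$ for $-P\le a,b\le2P$;
- the diagonal entries of these $\Xi_{aa}$ are at most $K\sqrt{\log T/T}$ in absolute value.

Hoeffding's inequality, the Hanson–Wright inequality [11] and a net argument give $\mathbb P_0(\mathcal G^c)=o(1/T)$. The event is invariant under permutations of the series.

We couple the laws $\mathbb P_h$ by drawing $(\Theta,\xi)$ from $\mathbb P_0$ and running (1) with the tested entry replaced by h. This defines $S(h)$ and $J(h)$.

**Lemma 3.1.** *On $\mathcal G$, uniformly for $|h|,|h'|\le h_0$,*

$$
S(h)-S(h')=(1+O(\varepsilon))(h-h'),\qquad \|J(h)-J(h')\|=O(|h-h'|),\qquad E_{\ell\ell}(j,j)=o(\varepsilon).
$$

*Proof.* Matrix errors below are in operator norm. Since $\|A_l\|=O(\varepsilon)$, the trajectory matrices of y and $y-\xi$ have norms $O(\sqrt T)$ and $O(\sqrt N)$. Substitution in (1) gives

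$$
Y_a=X_a+\sum_lA_lX_{a+l}+O(\varepsilon^2\sqrt T).
$$

The error also absorbs the at most P initial columns. Set $\Theta_0=0$, $\Theta_{-m}=\Theta_m^\top$ and $W_m=\Theta_m+\sqrt T\,\Xi_{0m}$. Shifting the summation window by at most P changes $\Xi_{ab}$ by $O(N/T)$. Therefore

$$
E_{ab}=W_{b-a}/\sqrt T+O(\varepsilon^2),\qquad \|W_m\|=O(\sqrt N). \tag{5}
$$

This proves the last claim and shows that (4) applies with γ=1/2.

Differentiating (1) in h shows that the trajectory of $\dot y$ has norm O(1), and then that $\dot Y_a=T^{-1/2}e_ie_j^\top X_{a+\ell}+O(\varepsilon)$. Hence

$$
\sqrt T\dot E_{ab}=\delta_{a+\ell,b}\,e_ie_j^\top+\delta_{a,b+\ell}\,e_je_i^\top+O(\varepsilon).
$$

In particular, $\dot Z$ and $\dot Z'$ are $1+O(\varepsilon)$.

By (4), every sum subtracted in $S,U_F,U_B,C$ is an inner product of two vectors. One has norm $O(\sqrt N)$ and Lipschitz constant O(1). The other has norm $O(\varepsilon)$ and Lipschitz constant $O(T^{-1/2})$. Each sum is thus $O(\varepsilon)$-Lipschitz, which proves the other claims. □

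**Lemma 3.2.** *Under $\mathbb P_0$, $(S,J)$ converges in law to $(g,J^\infty)$, where $J^\infty$ is centered Gaussian and independent of g. Moreover, $\|J\|^21_{\mathcal G}$ is uniformly integrable. The variables $u_\bullet=J^\infty_\bullet-J^\infty_C$ satisfy*

$$
\mathbb Eu_0^2=V_C,\quad \mathbb E(u_0-u_F)^2=V_F,\quad \mathbb Eu_F^2=\mathbb Eu_B^2=d,\quad \mathbb Eu_Bu_0=\mathbb Eu_Bu_F=0. \tag{6}
$$

*Proof.* Work first on $\mathcal G$ without conditioning on the tested entry. Let $H_l=\eta(W_l)$ entrywise. Equations (2), (4) and (5), applied to all entries, show that $Z_l-W_l$, $F_l-H_l$ and $B_l-H_l$ have Frobenius norm $O(N\varepsilon)$. The matrix $Z_\ell-Z'_\ell$ is a sum of at most 2P boundary terms, so its Frobenius norm is $O(N/\sqrt T)=o(N\varepsilon)$.

Consequently, the four matrices whose $(i,j)$ entries give J when h=0 are within $o(N)$, in Frobenius norm, of $N^{-1/2}$ times

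$$
\sum_{a=1}^P\Theta_aW_{\ell-a},\qquad \sum_{a=1}^PH_aW_{\ell-a},\qquad \sum_{b=1}^PW_{\ell-b}H_b,\qquad \beta\sum_{a=1}^{\ell-1}W_aW_{\ell-a}. \tag{7}
$$

All off-diagonal entries of each error matrix have the same law. The $(i,j)$ errors therefore tend to zero in $L^2$ on $\mathcal G$. Conditioning on h=0 costs at most a factor $1/(1-p)$. The same reasoning gives $Z-W_\ell(i,j)\to0$.

Expand the $(i,j)$ entries of (7) over the intermediate index k. The terms $k=i,j$ have bounded moments and are negligible after division by $\sqrt N$. Given the noise series $\xi_i,\xi_j$, the other terms are independent and identically distributed.

In such a term, the variables $W_a(i,k)$ and $W_b(k,j)$ contain distinct entries of Θ. Their noise parts are conditionally Gaussian. Their conditional covariance is a normalized Gram matrix of distinct shifts of $\xi_i$ and $\xi_j$, so it is within $O(T^{-1/2})$ of the identity in every $L^s$.

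Each factor in (7) has conditional mean zero, by symmetry. The covariance of two 1-Lipschitz functions of jointly Gaussian variables is at most the covariance of those variables, in absolute value. Each term therefore has conditional mean $O(T^{-1/2})$, and the normalized sum has conditional mean $O(\varepsilon)$, in every $L^s$.

It follows that the normalized sum has bounded fourth moment, which gives uniform integrability. The conditional central limit theorem gives a Gaussian limit that does not depend on $\xi_i,\xi_j$. Also, $S=W_\ell(i,j)+o_{\mathbb P}(1)$, and $W_\ell(i,j)$ is an asymptotically standard normal function of those two series. This proves joint convergence.

To compute the covariance, take independent variables $x_a=\theta_a+g_a$ and $x'_b$, distributed as x except that $x_0,x'_0$ are standard normal. In (7), replace $\Theta_a(i,k)$, $W_a(i,k)$ and $W_b(k,j)$ by $\theta_a$, $x_a$ and $x'_b$. Then $u_0,u_F,u_B$ have the covariance of

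$$
\sum_{a=\ell}^P\theta_ax'_{\ell-a}+\sum_{a=1}^{\ell-1}(\theta_a-\beta x_a)x'_{\ell-a},
$$

$$
\sum_{a=\ell}^P\eta(x_a)x'_{\ell-a}+\sum_{a=1}^{\ell-1}\tilde\eta(x_a)x'_{\ell-a},
$$

$$
\sum_{b=\ell}^Px_{\ell-b}\,\eta(x'_b)+\sum_{a=1}^{\ell-1}x_a\,\tilde\eta(x'_{\ell-a}).
$$

In the last line, the first sum uses centered variables $x_a$ with $a\le0$, which occur in neither earlier line. The second sum is orthogonal to those lines because $\mathbb E\tilde\eta(x)=\mathbb E[x\tilde\eta(x)]=0$. Summing variances gives the rest of (6). □

Choose $\delta_T\to0$ slowly, and let

$$
\mathcal R=\{\varepsilon\|J\|\le\delta_T,\ |E_{\ell\ell}(j,j)|\le\delta_T\varepsilon\}.
$$

Lemma 3.1 and uniform integrability allow a choice with $\sup_{|h|\le h_0}\mathbb P_h(\mathcal R^c)=o(\varepsilon^2)$. We may therefore ignore $\mathcal R^c$ in levels and powers.

Two of our tests disagree only when S is within about ε of a threshold. The next lemma describes that window.

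**Lemma 3.3.** *Let $q_T\to q$. Suppose ψ is continuous almost everywhere for Lebesgue measure times the law of $J^\infty$, and that for some $K'$,*

$$
|\psi(s,z)|\le K'(1+\|z\|)\,1\{|s|\le K'(1+\|z\|)\}.
$$

*Then*

$$
\varepsilon^{-1}\mathbb E_0\big[\psi((S-q_T)/\varepsilon,J);\mathcal R\big]\longrightarrow\varphi(q)\,\mathbb E\!\int\psi(s,J^\infty)\,ds .
$$

*Proof.* We may take $\psi\ge0$. Wherever the integrand is nonzero, S is bounded. There, (3) equals $1+O(\delta)$ for $|h|\le\delta\le1$. The left side is thus $1+O(\delta)$ times

$$
\mathbb E\,\frac1{2\delta\varepsilon}\int_{-\delta}^{\delta}\psi\big((S(h)-q_T)/\varepsilon,J(h)\big)1_{\mathcal R(h)}\,dh. \tag{8}
$$

The event $\mathcal G^c$ contributes $O(\varepsilon^{-2})o(1/T)=o(1)$. On $\mathcal G$, substitute $s=(S(h)-q_T)/\varepsilon$. Lemma 3.1 gives $dh=\varepsilon(1+O(\varepsilon))ds$ and $J(h)=J(0)+O(\delta)$.

Suppose first that ψ is continuous with compact support. For large T, the indicator in (8) is one on that support. The range of s covers the support if $|S(0)-q|<\delta-o(1)$, and misses it if $|S(0)-q|>\delta+o(1)$. By Lemma 3.2, every limit point of (8) has the form

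$$
\frac{\mathbb P(|g-q|<\delta)}{2\delta}\Big(\mathbb E\!\int\psi(s,J^\infty)ds+o_\delta(1)\Big).
$$

Letting δ→0 proves this case.

For general ψ, use (8) with δ=1. The region $\|J\|>A$ contributes at most o(1) plus a constant times

$$
\mathbb E\big[(1+\|J(0)\|)^2;\ \mathcal G,\ \|J(0)\|>A-O(1)\big].
$$

This is uniformly small for large A. The portmanteau theorem handles the remaining bounded region. □

We can now compare the scores. For real w, define

$$
M_w=wF+(1-w)B,\qquad C_w=(2w-1)U_F+2(1-w)C.
$$

Thus $M_{1/2}=M$ and $C_{1/2}=C$. No $C_w$ uses the backward fit.

**Theorem 3.4 (Midpoint law).** *Under Assumption 3.1, fix w and $0<\alpha<2\Phi(-\lambda)$. Put $q=\Phi^{-1}(1-\alpha/2)$ and*

$$
\kappa_\alpha=\int h\,\varphi(q-h)\,d\nu(h)>0,\qquad V_w=wV_F+(1-w)V_C+(1-w)(1-2w)d.
$$

*Then*

$$
\begin{aligned}
\mathrm{ROC}_{M_w}(\alpha)&=\mathrm{ROC}_S(\alpha)-\kappa_\alpha V_w\,N/T+o(N/T)\\
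&=\tfrac12\big(\mathrm{ROC}_F(\alpha)+\mathrm{ROC}_{C_w}(\alpha)\big)+o(N/T).
\end{aligned}
$$

*Proof.* Consider first $U=S+\varepsilon\Delta$, where Δ is a fixed linear form in J whose limit has variance V. The null law of S is continuous. Let $q_T\to q$ be the level-α threshold for |S|, and set

$$
D_b=1\{|S|>q_T\}-1\{|U|>q_T+\varepsilon b\}.
$$

Near $S=\pm q_T$, with $s=(|S|-q_T)/\varepsilon$, we have $D_b=1\{s>0\}-1\{s>b\mp\Delta\}$. Its integrals against $ds$ and $s\,ds$ are $b\mp\Delta$ and $(b\mp\Delta)^2/2$. Applying Lemma 3.3 at both thresholds gives $\mathbb E_0|D_b|=O(\varepsilon)$ and

$$
\mathbb E_0D_b=2\varepsilon\varphi(q)b+o(\varepsilon),
$$

$$
\mathbb E_0[(|S|-q_T)D_b;\mathcal R]=\varepsilon^2\varphi(q)(V+b^2)+o(\varepsilon^2). \tag{9}
$$

Let D be the difference of the two exact level-α tests. The expansion of $\mathbb E_0D_b$ shows that $D_{-b}\le D\le D_b$ for every fixed b>0 and large T. Lemma 3.3 also gives, for $b\le1$,

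$$
\mathbb E_0\big[\,\big||S|-q_T\big|\,(D_b-D_{-b});\mathcal R\big]=O(b\varepsilon^2)+o(\varepsilon^2).
$$

Letting b→0, we obtain (9) for D with b=0.

On $\mathcal R\cap\{D\ne0\}$, equation (3) gives, uniformly,

$$
L-\Lambda(q_T)=(\Lambda'(q)+o(1))(|S|-q_T)+o(\varepsilon).
$$

Since $\mathbb E_0D=0$ and $\varphi(q)\Lambda'(q)=\kappa_\alpha$,

$$
\mathrm{ROC}_S(\alpha)-\mathrm{ROC}_U(\alpha)=\mathbb E_0[(L-\Lambda(q_T))D]=\kappa_\alpha V\varepsilon^2+o(\varepsilon^2). \tag{10}
$$

Now take $U=wU_F+(1-w)U_B$. On $\mathcal R$, both $U_F$ and $U_B$ are within o(1) of S. Since $q>\lambda$, the map η is affine near each of ±q. Thus, on $\mathcal R$, thresholding $|M_w|$ at $q'-\lambda$ is the same as thresholding |U| at $q'$, for $q'$ near q. The preceding argument therefore gives (10) for $M_w$. By (6), the variance is

$$
\mathbb E(u_0-wu_F)^2+(1-w)^2d=V_w.
$$

The case w=1 gives $V_F$. Finally, (10) applies directly to $C_w$, with variance $\mathbb E(u_0-(2w-1)u_F)^2=2V_w-V_F$. □

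The range of α is the whole range that the lasso reaches, in the limit, before its scores are tied at zero.

Inflating the variance of a $\mathcal N(h,1)$ score by the factor $1+VN/T$ lowers its power by $\kappa_\alpha VN/T$, to first order. This is the effect of discarding VN time points. In that sense, equal-weight averaging is worth $N(V_F-V_C)/2$ time points. Moreover, whatever $M_w$ gains over F, the forward-only score $C_w$ gains twice as much.

**Corollary 3.5.** *In Theorem 3.4, if ℓ=1, then*

$$
\mathrm{ROC}_M(\alpha)-\mathrm{ROC}_F(\alpha)=\kappa_\alpha n_1(r-v)\frac N{2T}+o(N/T).
$$

*If λ minimizes r, then $r<v$, so averaging lowers the power for all large T.*

*Proof.* The formula is the case $w=1/2$, $n_2=0$. Let $\mu(x)=\mathbb E[\theta\mid x]$, which is odd and strictly increasing. For $\lambda\ge1$,

$$
v-r=\mathbb E[2\mu(x)\eta(x)-\eta(x)^2]\ge2\mu(1)\mathbb E|\eta(x)|-\mathbb E\eta(x)^2 .
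$$

The density of x has logarithmic derivative at most $h_0-x$. Hence $\mathbb E\eta(x)^2/\mathbb E|\eta(x)|\to0$ as λ→∞. Thus $r<v$ for large λ, and therefore at a minimizer. □

The AUC, which is the measure used in [5], behaves differently.

**Theorem 3.6.** *Under Assumption 3.1, for every λ>0,*

$$
\mathrm{AUC}_M-\mathrm{AUC}_F=\sqrt{N/T}\,\Big(\varphi(\lambda)\sqrt{d/\pi}\;\mathbb E\big(\Lambda(\lambda)-\Lambda(g)\big)_++o(1)\Big).
$$

*The leading coefficient is strictly positive.*

*Proof.* With a tilde marking an independent copy under $\mathbb P_0$,

$$
\mathrm{AUC}_U=\tfrac12+\tfrac14\mathbb E[(L-\tilde L)\operatorname{sgn}(|U|-|\tilde U|)].
$$

Restrict both copies to $\mathcal R$. There F and B cannot have opposite signs. Let $\mathcal O=\{F=B=0\}$ and $\mathcal H=\{F=0,\ B\ne0\}$.

Suppose neither copy lies in $\mathcal O$. In each copy, |F| and |M| are within $O(\varepsilon\|J\|)$ of $|S|-\lambda$. The two scores can therefore order the copies differently only if

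$$
\big||S|-|\tilde S|\big|=O\big(\varepsilon(\|J\|+\|\tilde J\|)\big).
$$

On this event, (3) gives $|L-\tilde L|=O\big(\varepsilon(L+\tilde L)(1+\|J\|+\|\tilde J\|)\big)$. By Lemmas 3.1 and 3.2, the event has vanishing probability under $\mathbb P_\nu\otimes\mathbb P_0$, and $\|J\|1_{\mathcal R}$ is uniformly integrable under both laws. These pairs contribute $o(\varepsilon)$.

Among the other pairs, the ordering changes exactly when one copy lies in $\mathcal O$ and the other in $\mathcal H$. Lemma 3.3 at ±λ gives

$$
\mathbb P_0(\mathcal H)=\varepsilon\varphi(\lambda)\,\mathbb E|u_F-u_B|+o(\varepsilon)=2\varepsilon\varphi(\lambda)\sqrt{d/\pi}+o(\varepsilon).
$$

On $\mathcal H\cap\mathcal R$, L tends uniformly to Λ(λ). The AUC difference is therefore

$$
\tfrac12\mathbb P_0(\mathcal H)\big(\Lambda(\lambda)\mathbb P_0(\mathcal O)-\mathbb P_\nu(\mathcal O)\big)+o(\varepsilon).
$$

The bracket converges to $\mathbb E[\Lambda(\lambda)-\Lambda(g);|g|<\lambda]>0$. □

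The whole leading gain comes from pairs that the forward fit ties at zero. Ranking by $|U_F|$ breaks all these ties without a second regression. Since $U_F$ converges to $h+g$ under $\mathbb P_h$, that ranking raises the AUC by a positive constant.

### 3.3 Analysis of Short Time Series

Coupling can also be weak because links are rare. The two fits then differ at first order if N is comparable to T.

**Assumption 3.2.** *The order is P=1, $N/T\to c\in(0,1)$, and $p=p_T\to0$.*

We use the following result of Bayati and Montanari [2]. Take a lasso regression with λ>0, independent $\mathcal N(0,1/T)$ design entries, standard Gaussian noise and aspect ratio c. Let the coefficients be independent copies of a bounded $\theta_*\not\equiv0$. The empirical law of (estimate, coefficient) converges to that of $(\eta_\vartheta(\theta_*+\tau g),\theta_*)$, where

$$
\tau^2=1+c\,\mathbb E(\eta_\vartheta(\theta_*+\tau g)-\theta_*)^2,\qquad \lambda=\vartheta\big(1-c\,\mathbb P(|\theta_*+\tau g|>\vartheta)\big). \tag{11}
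$$

For $\theta_*=0$ and $\lambda\ge0$, these equations have a unique solution. Indeed, with $a=\vartheta/\tau$ and $m(a)=\mathbb E\eta_a(g)^2$, they read

$$
\tau^{-2}=1-cm(a),\qquad \lambda=(1-2c\Phi(-a))\,a/\sqrt{1-cm(a)}.
$$

The last expression increases strictly from 0 to ∞, because m is convex and decreasing with m(0)=1.

**Theorem 3.7.** *Under Assumption 3.2, let $(\tau,\vartheta)$ solve (11) with $\theta_*=0$, and put $\sigma^2=\tau^2-1>0$. Under each $\mathbb P_h$,*

$$
(Z,F,B)\ \Longrightarrow\ \big(z,\ \eta_\vartheta(z+\sigma g_1),\ \eta_\vartheta(z+\sigma g_2)\big),\qquad z=h+g .
$$

*Proof.* Throughout, $f,f',\psi,\psi'$ are bounded Lipschitz functions, and $k_f(z)=\mathbb Ef(\eta_\vartheta(z+\sigma g_1))$. Since c<1, the Gaussian design matrices have all singular values of order $\sqrt T$ with probability tending to one. We use (4) on this event.

*Step 1: reduction to white noise.* For independent centered entries, Latała [10] bounds the expected operator norm by a constant times the sum of the largest row and column $L^2$ norms and $(\sum_{k,m}\mathbb E\Theta_1(k,m)^4)^{1/4}$. Thus $\|\Theta_1\|=o_{\mathbb P}(\sqrt N)$ and $\|Y_a-X_a\|=o_{\mathbb P}(\sqrt T)$.

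By (4), replacing y by ξ changes $Z_1,F_1,B_1$ by $o_{\mathbb P}(N)$ in Frobenius norm. Also $\|\Theta_1E_{11}\|_F=o_{\mathbb P}(N)$. By permutation symmetry, the corresponding $(i,j)$ entries vanish in probability, also under $\mathbb P_0$.

Hence the logarithm of (3) is $hZ-h^2/2+o_{\mathbb P}(1)$. By Le Cam's third lemma [12], the limit under $\mathbb P_h$ is the null limit tilted by $e^{hz-h^2/2}$. It suffices to treat y=ξ.

*Step 2: one fresh response.* Regress a fresh standard Gaussian vector u on the N series at times $0,\dots,T-1$. Write $\hat f_k$ for the coefficients and $z_k=\langle u,\xi_k\rangle/\sqrt T$. We claim that

$$
\mathbb E[\psi(z_j)f(\hat f_j)]\to\int\psi\,k_f\,\varphi. \tag{12}
$$

For λ=0, the pair $(z_j,\hat f_j)$ is Gaussian given the design. Its variances tend to 1 and $1/(1-c)$, and its covariance is 1. This proves (12).

For λ>0, add to the response a signal whose coefficients are zero with probability $1-\rho$ and otherwise uniform on [1,2]. Condition the jth coefficient to be zero. By (4) and exchangeability, the signal changes $\hat f_j$ by $O(\sqrt\rho)$ in $L^2$ on the design event.

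The likelihood ratio for changing that coefficient to h is $\exp(hz_j-h^2\|\xi_j\|^2/2T)$, with $z_j$ computed from the noise. It does not depend on ρ and is bounded in $L^2$. The other coefficients therefore change the mean of $f(\hat f_j)$ by $O(\sqrt\rho)+o(1)$, uniformly for $h\in[1,2]$.

Apply [2] and let ρ→0. The solutions of (11) stay bounded, since $\vartheta\le\lambda/(1-c)$ and $\tau\le1+\sqrt c\,(\tau+\vartheta)$. They consequently converge to the solution for $\theta_*=0$. Every subsequential limit $(z,\hat f)$ of the tight null pair thus satisfies

$$
\mathbb E[f(\hat f)e^{hz-h^2/2}]=\mathbb Ef(\eta_\vartheta(h+\tau g))=\int k_f(s)\varphi(s-h)\,ds,\qquad 1\le h\le2 .
$$

Uniqueness of Laplace transforms proves (12).

*Step 3: two fresh responses.* Regress a second fresh response $u'$ on the series at times $1,\dots,T$, and mark its statistics by primes.

By (4), the average $N^{-1}\sum_k\psi(z_k)f(\hat f_k)$ is $O(N^{-1/2})$-Lipschitz in the Gaussian data, on the set where the design event holds and $\|u\|\le2\sqrt T$. Lipschitz extension and Gaussian concentration show that it concentrates. So does its primed analogue. Exchangeability of the series gives

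$$
\mathbb E[\psi(z_j)f(\hat f_j)\psi'(z'_i)f'(\hat f'_i)]\to\Big(\int\psi k_f\varphi\Big)\Big(\int\psi'k_{f'}\varphi\Big). \tag{13}
$$

Rescale u to the norm of $\xi_i$ and $u'$ to the norm of $\xi_j$. Each response moves by $O_{\mathbb P}(1)$, and by (4) so does its vector of statistics. The unprimed coordinates other than i remain exchangeable, as do the primed coordinates other than j. The coordinates in (13) thus move by $o_{\mathbb P}(1)$, and (13) persists. Call this the reference model.

*Step 4: the actual responses.* The actual fits use $u(t)=\xi_i(t+1)$ and $u'(t)=\xi_j(t-1)$. In either model, let Γ be the Gram matrix of $\xi_i,\xi_j,u,u'$ on times $1,\dots,T-1$. Let ζ consist of $(\Gamma-TI)/\sqrt T$ and the six values of these vectors at times 0 and T.

The law of the other series is invariant under rotations of the middle times. Hence

$$
K_T(\zeta)=\mathbb E[f(\hat f_j)f'(\hat f'_i)\mid\zeta]
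$$

is the same function in both models. To evaluate it, we may take the four middle parts to be the columns of $\Gamma^{1/2}$, padded with zeros.

Within a bounded set, changing ζ by δ moves these vectors by $O(\delta)$. In particular, the design event has probability tending to one uniformly on that set. By (4), the fits move by $O(\delta)$, so $K_T$ moves by $O(\delta)+o(1)$. Every subsequence therefore has a further subsequence on which $K_T$ converges locally uniformly to a continuous function.

By the central limit theorem, ζ has a Gaussian limit in both models. In both, the diagonal entries for $u,u'$ coincide with those for $\xi_i,\xi_j$. In the reference model, all other coordinates are independent. In the actual model there is exactly one further coincidence: the entries for $\langle u,\xi_j\rangle$ and $\langle u',\xi_i\rangle$ both equal $Z+o_{\mathbb P}(1)$. The other four off-diagonal entries are the two lag-one autocovariances and the cross-covariances at lags zero and two. They have independent standard normal limits.

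Integrate the limit of $K_T$ over all coordinates except the two distinguished entries $z,z'$. By (13) and continuity, the result is $k_f(z)k_{f'}(z')$ everywhere. Evaluating at $z=z'$ gives

$$
\mathbb E[\psi(Z)f(F)f'(B)]\to\int\psi\,k_f\,k_{f'}\,\varphi,
$$

which is the claim. □

Cheng, Bahadori and Liu compare their deterministic procedure with bagging [4]. Theorem 3.7 makes the comparison exact: given Z, reversal supplies a second independent draw. Averaging keeps the conditional mean and halves the conditional variance. For least squares, the noise variances of F, M and Z are

$$
\frac1{1-c},\qquad \frac12\Big(1+\frac1{1-c}\Big),\qquad 1,
$$

which is again a midpoint law. At every penalty, the limit of M is a randomization of the sufficient statistic z, so it cannot have a better ROC curve than z.

### 3.4 Summary and Discussion

Relation (6) explains the limits of the variance argument in [5]. The forward correction estimates the interference from the other causes of series i. Beyond the two-step adjustment in C, the backward correction has the same size but is orthogonal to that interference. Averaging reduces the fitting noise, and it also discards half of the useful correction.

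These conclusions use isotropic noise, as does the theory in [5]. Correlated noise can reverse them.

**Proposition 3.8.** *Fix N, let P=1, and let the noise have covariance $\Omega\succ0$. Suppose the only link is $\Theta_1(i,j)=h$. Backward least squares is asymptotically efficient for testing h=0, with information $(\Omega^{-1})_{ii}\Omega_{jj}$. Every forward lasso estimate of row i converges to a function of a Gaussian observation with information $\Omega_{jj}/\Omega_{ii}$.*

*Proof.* Under h=0, both Gram matrices tend to Ω, and $Z_1$ has a Gaussian limit with covariance $\Omega\otimes\Omega$. The log likelihood ratio is

$$
h(\Omega^{-1}Z_1)_{ij}-\tfrac12h^2(\Omega^{-1})_{ii}\Omega_{jj}+o_{\mathbb P}(1).
$$

Backward least squares gives $B_1=(Y_0Y_0^\top/T)^{-1}Z_1$. Thus B is the coefficient of h, up to $o_{\mathbb P}(1)$.

The forward estimate is a continuous function of the Gram matrix and row i of $Z_1$. By Le Cam's third lemma, that row converges to $\mathcal N(h\Omega e_j,\Omega_{ii}\Omega)$, which has the stated information. □

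The ratio $\Omega_{ii}(\Omega^{-1})_{ii}$ can be arbitrarily large. It is Zellner's gain from seemingly unrelated regressions [15], which reversal obtains here automatically.

## 4. IMPLICATIONS FOR EXPERIMENT RESULTS

The synthetic VAR experiments of [5] use P=1 and $\|A_1\|_F=1$, which corresponds to $v=T/N^2$. Their dimensions are moderate and their nonzero coefficients are Gaussian. The following numbers are therefore only indicative. They are values of the limit formulas, and we report no new simulations.

**Long series.** For N=30 and T=2000, we have $v\approx2.2$. Least squares has r=1, so the backward series is worth about −18 time points out of 2000. So small an effect agrees with the similar performance reported for the two methods.

**Short series.** For N=100 and T=150, we have v=0.015 and c=2/3. For least squares, averaging lowers the noise variance from 3 to 2, which agrees in direction with the reported gain. The lagged covariance, which was not among the baselines, has noise variance 1.

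## 5. CONCLUSION AND FUTURE WORK

For long, weakly coupled Gaussian series, forward backward averaging moves the ROC curve exactly halfway toward that of a forward-only score. At lag one it helps when the forward fit is worse than zero, and it hurts at the best penalty. Its leading AUC gain comes from ties. For short series with rare links, reversal acts as an independent rerun given the lagged covariance.

Our proofs do not cover strong coupling, N≥T, or the binary and copula models of [5]. It also remains open how much of the gain in Proposition 3.8 survives when correlated noise and many links occur together.
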